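\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One estimated curve for all linear features:\\
the limits of double robustness with functional outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a single estimate of the mean of a functional outcome, missing at random, can be root-$n$ accurate for every linear feature of the outcome, each on its own scale.
We first show that if the dimension $T$ of the outcome exceeds the sample size $n$, then in a wide class of models the minimax risk equals that of weighted averages whose weights ignore the outcomes.
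We then consider a linear outcome model and a logistic missingness model, each using a bounded number out of $e^k$ covariates.
The minimax inflation of the mean squared error has order $1+k\min\{1,(k+T)/n\}$ when the missingness model is correct.
It has order $1+k\sqrt{k(k+T)}/n$ when the outcome model is correct and $T$ is at most a small multiple of $n$.
One doubly robust estimator attains both rates.
The two halves of double robustness, which need the same condition for scalar outcomes, thus fail at different resolutions of the curve.
\end{abstract}

\section{Introduction}
We study estimators of a mean function when the outcome curve is missing for some units and covariates are recorded for all.
For this situation Liu, Ecker, Schelin and de Luna \cite{source} propose an outcome regression (OR) and a doubly robust (DR) estimator, built on a linear and a logistic working model.
Under correct specification, both of their limiting covariance functions have the form
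\[
\beta(t)^\top\Sigma_x\beta(t')+\kappa\,\sigma_\epsilon(t,t'),
\]
which is the covariance function of the outcome with its error part multiplied by one number $\kappa\ge1$.
Any linear feature can therefore be read off the estimated curve, be it a value, an increment or a principal component score.
Its asymptotic variance is at most $\kappa$ times what it would be with complete data, however finely the curves are recorded.
The discussion in \cite{source} suggests fitting the working models by machine learning.
Can this guarantee then be kept?

For scalar outcomes, the cost of selecting working models is well understood.
Root-$n$ estimation is possible under a sparse linear outcome model \cite{AIW}, under a sparse logistic missingness model \cite{WS}, and without knowing which of them holds \cite{LWW}.
In each case the correct model should be estimable faster than $n^{-1/4}$; see \cite{CG} for a corresponding lower bound in linear regression.
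For function-valued parameters, Gaussian limits with learned nuisance models are obtained in \cite{BCFH,LC,Testa}, and regression with a growing number of responses is treated in \cite{BR}.
These results give sufficient conditions for inference in a fixed norm or on fixed coordinates.
They do not determine when every feature can be estimated well relative to its own size.

That requirement is a version of the plug-in property of Bickel and Ritov \cite{BickelRitov}; a high-probability analogue for complete data is studied in \cite{LM}.
We make two contributions about it.
The first is an exact identity: once the dimension of the outcome exceeds the sample size, no estimator improves on outcome-free weighting in the minimax sense.
Linear estimators are known to be nearly minimax over convex classes \cite{Donoho}, and affine equivariance is known to force linearity in high dimension \cite{Tyler}.
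We assume neither convexity nor equivariance.
The second contribution is the sharp minimax rate when the covariates of the working models must be selected.
The $n^{-1/4}$ rule stops being sufficient at about $\sqrt n$ time points, and a different rule replaces it for each working model.
To our knowledge, neither the identity nor this dependence on the dimension has appeared before.

Section 2 gives the model, the results and the estimator, and Section 3 discusses their scope.
Appendices A and B prove the lower and upper bounds.

\section{Theory and method}
\subsection{Model and risk}
Let $(Y_i,x_i,Z_i)_{i=1}^n$, $n\ge2$, be independent copies of $(Y,x,Z)$, of which we observe $(Z_iY_i,x_i,Z_i)$.
The indicator $Z\in\{0,1\}$ is always assumed independent of $Y$ given $x$.
The outcome has $\E\|Y\|^2<\infty$ and lies in $\R^T$ (a curve on a grid or in a basis), or in $L^2[0,1]$ when $T=\infty$.
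Put $\pi(x)=\Pr(Z=1\mid x)$ and $m(x)=\E(Y\mid x)$.
The parameter is $\mu=\E Y$.

We write $v_u=\ip vu$ and call $Y_u$ a \emph{feature}.
The \emph{inflation} $\kappa(\hat\mu,P)$ of an estimator at a law $P$ is the smallest $\kappa\in[0,\infty]$ such that
\begin{equation}\label{eq:risk}
n\,\E(\hat\mu_u-\mu_u)^2\le\kappa\,\E Y_u^2\qquad\text{for all }u.
\end{equation}
The complete-data sample mean has inflation at most one for every $T$.
We use the second moment in \eqref{eq:risk} because all outcomes may happen to be missing; our lower bounds hold a fortiori with the variance in its place.
For a set of laws $\mathcal A$, let $\kappa(\hat\mu,\mathcal A)=\sup_{P\in\mathcal A}\kappa(\hat\mu,P)$ and $\kappa^*(\mathcal A)=\inf_{\hat\mu}\kappa(\hat\mu,\mathcal A)$.

A \emph{model} $\cP$ is a set of laws of $(y,x,Z)$, with scalar $y$, that is closed under multiplying $y$ by a constant and adding independent centred Gaussian noise.
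Its functional version $\cP_T$ consists of the laws for which $(Y_u,x,Z)$ follows $\cP$ for every $u$.
Padding outcomes with zeros shows that $\kappa^*(\cP_T)$ is nondecreasing in $T$.

A \emph{weighting estimator} is $\hat\mu_w=\sum_iw_iZ_iY_i$, where $w$ depends only on $(x_i,Z_i)_{i=1}^n$.
The OR and DR estimators of \cite{source} are examples.
Weighting commutes with taking features, so $\kappa(\hat\mu_w,\cP_T)=\kappa(\hat\mu_w,\cP)$ for all $T$.

To describe covariate selection, fix an integer $s\ge2$ and a number $K\ge4$, and consider two conditions.
\begin{itemize}
\item[(C)] $x\in[-1,1]^p$ has first coordinate $1$, $\pi(x)\ge1/K$, and every $2s\times2s$ principal submatrix of $\E xx^\top$ has eigenvalues at least $1/K$.
\item[(L)] $\E\exp\{t(y-\E y)\}\le\exp(Kt^2\E y^2)$ for all real $t$.
\end{itemize}
The \emph{outcome model} $\cO$ requires (C), (L) and $\E(y\mid x)=x^\top\beta$ with $\|\beta\|_0\le s$.
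The \emph{missingness model} $\cM$ requires (C) and
\[
\pi(x)=\tau(x^\top\gamma),\qquad \tau(t)=(1+e^{-t})^{-1},\qquad
\gamma\in\Gamma=\{\gamma:\|\gamma\|_0\le s,\ \|\gamma\|_1\le K\}.
\]
It asks only for a second moment of the outcome.
The model defined by (L) alone is denoted by $\cL$.
A real vector space is not a finite union of proper subspaces, so under $\cO_T$ the same $s$ covariates serve for all features.
Hence $\cO_T$ and $\cM_T$ correspond to the working models of \cite{source}, with $s$ unknown covariates out of $p$.

In statements about these models we put $k=\log p$ and assume
\[
p\ge n^2,\qquad k\le c_0n.
\]
Here $c_0>0$ is a sufficiently small constant, which also forces $n$ to be large.
All constants $c,C,c_0,C_1,\dots$, and those implied by $\asymp$ and $\lesssim$, depend only on $s$ and $K$.

\subsection{Main results}
The main device for the lower bounds is to hide a scalar outcome inside a curve.
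Let $Q$ be a law of $(y,x,Z,A)$, where $A\in\{0,1\}$ and $y=Ay$.
A \emph{disguise} of $Q$ is a law of $(Y,x,Z)$ with
\[
Y=A\,\bigl(\xi,\ \pm(y+\eta\zeta)+a^\top\xi\bigr)\in\R^{T-1}\times\R .
\]
Here the sign, $a\in\R^{T-1}$ and $\eta>0$ are fixed, and $(\xi,\zeta)\sim N(0,I_T)$ is independent of $(y,x,Z,A)$.

\begin{lemma}\label{lem:lin}
Let $2\le T<\infty$.
Let $\cQ$ be a set of such laws with $\Pr(A=1)=q$ and $\E y^2=1$, over which $y^2$ is uniformly integrable.
Let $\bar\kappa(Q)$ be the supremum of the inflation of $\hat\mu$ over the disguises of $Q$, and assume that $\bar\kappa$ is bounded on $\cQ$.
For every $\varepsilon>0$ there are bounded weights, depending only on $(x_i,Z_i,A_i)_{i=1}^n$, such that for all $Q\in\cQ$
\[
n\,\E_Q\Bigl(\sum_iw_iZ_iy_i-\E_Qy\Bigr)^2\le\bar\kappa(Q)+n\Pr\{\mathrm{Bin}(n,q)\ge T\}+\varepsilon .
\]
\end{lemma}

The proof, in Appendix \ref{app:lin}, is a Hunt--Stein type argument for the shears indexed by $a$.
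Taking $q=1$ gives our first result.

\begin{theorem}\label{thm:lin}
Let $\cP$ be any model over which $y^2/\E y^2$ is uniformly integrable, and let $n<T\le\infty$. Then
\[
\kappa^*(\cP_T)=\inf_w\kappa(\hat\mu_w,\cP).
\]
Moreover, if $\kappa(\hat\mu,\cP_T)<\infty$ and $\varepsilon>0$, one weighting estimator satisfies $\kappa(\hat\mu_w,\cP'_T)\le\kappa(\hat\mu,\cP'_T)+\varepsilon$ simultaneously for all models $\cP'\subset\cP$.
\end{theorem}
\begin{proof}
Restrict to outcomes in an $(n+1)$-dimensional subspace, and project $\hat\mu$ onto it.
Apply Lemma \ref{lem:lin}, with $A\equiv1$, to the laws in $\cP$ with $\E y^2=1$.
The binomial term vanishes, and the disguises of a law in $\cP'$ belong to $\cP'_T$.
Since $\hat\mu_w$ is linear in the outcomes, the second claim follows, and it implies the first.
\end{proof}

The subspace is arbitrary, so the curves in this proof may be taken to be polynomials.
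The next theorem describes the passage from scalar outcomes to this limit.

\begin{theorem}\label{thm:rate}
(a) For all $1\le T\le\infty$,
\[
\kappa^*(\cM_T)\asymp\kappa^*(\cM_T\cup\cO_T)\asymp1+k\min\Bigl\{1,\frac{k+T}n\Bigr\}.
\]
(b) Under the outcome model,
\[
\kappa^*(\cO_T)\asymp\kappa^*(\cO_T\cap\cM_T)\asymp
\begin{cases}1+k\sqrt{k(k+T)}/n,&T\le c_0n,\\ k,&T>n.\end{cases}
\]
The estimator \eqref{eq:est} below attains all these rates.
\end{theorem}
\begin{proof}
The lower bounds follow from \eqref{eq:LB1} and \eqref{eq:LB2} in Appendix A and monotonicity in $T$.
The upper bounds are proved in Appendices \ref{app:M} and \ref{app:O}.
\end{proof}

Let $\delta=\sqrt{k/n}$, the usual error in estimating a correct working model when the outcome is scalar.
For $T\le c_0n$, bounded inflation is attainable exactly under the following conditions.
\begin{center}
\begin{tabular}{ll}
\hline
Correctly specified & Necessary and sufficient condition\\
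\hline
Outcome model, or both models & $\delta\lesssim\min\{n^{-1/4},(nT)^{-1/6}\}$\\
Missingness model, or at least one model & $\delta\lesssim\min\{n^{-1/4},T^{-1/2}\}$\\
\hline
\end{tabular}
\end{center}
For example, if $k=n^{2/5}$, the outcome model supports of the order of $n^{4/5}$ time points and the missingness model only $n^{3/5}$.
For $T>n$ the inflation diverges with $n$ even when both models are correct.

One might attribute the asymmetry to the tail condition (L), which only the outcome model imposes.
However, imposing (L) on the missingness model leaves its threshold unchanged.

\begin{theorem}\label{thm:light}
For $T\le n$ we have $\kappa^*(\cM_T\cap\cL_T)\ge c\,(1+k^2/n+\sqrt{kT/n})$.
Hence $\kappa^*(\cM_T\cap\cL_T)$ stays bounded if and only if $k(k+T)=O(n)$.
\end{theorem}
\begin{proof}
The inequality is proved in Appendix \ref{app:light}. Sufficiency follows from Theorem \ref{thm:rate}(a).
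\end{proof}

\subsection{A doubly robust estimator attaining the bounds}
The estimator combines residual balancing \cite{AIW} with a correction of the outcome fit \cite{WS}, as \cite{LWW} do for scalar outcomes.
What is specific to curves is the selection rule in Step 2 and the constraints in Step 3.

Take seven disjoint folds $I_1,\dots,I_7$ of size $n_0=\lfloor n/7\rfloor$.
Write $P_r$ for the average over $I_r$, and $P$ for the expectation over a new observation with all fitted quantities held fixed.
Let $\rho=\sqrt{(k+T)/n}$, and let $C_1,\dots,C_4$ be sufficiently large constants.

\medskip\noindent\emph{Step 1: weights.}
If some $\hat\gamma\in\Gamma$ satisfies $\|P_1\{Z/\tau(x^\top\hat\gamma)-1\}x\|_\infty\le C_1\delta$, put $\hat\pi(x)=\tau(x^\top\hat\gamma)$ and $w_i=1/\hat\pi(x_i)$ for $i\in I_7$.
Otherwise put $\hat\pi=1/2$, and let $w\in[0,K]^{I_7}$ minimise $\|P_7(Zw-1)x\|_\infty$.
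This step uses no outcomes.

\medskip\noindent\emph{Step 2: outcome fit.}
Let $\hat\Sigma=P_2ZYY^\top$, $\hat\sigma(u)^2=u^\top\hat\Sigma u$ and $\tilde Y=\hat\Sigma^{-1/2}Y$, with Moore--Penrose inverses where needed.
For each set $S$ of $s$ covariates and $r=3,4$, let $\hat B_S^r\in\R^{s\times T}$ be the least squares coefficient of $\tilde Y$ on $x_S$ among the complete cases of $I_r$. Put
\[
\hat g^r_{Sl}=P_rZx_l\{\tilde Y-(\hat B_S^r)^\top x_S\},\qquad
\hat S\in\arg\min_S\max_{l\le p}\ip{\hat g^3_{Sl}}{\hat g^4_{Sl}} .
\]
Let $\hat m(x)=\hat\Sigma^{1/2}(\hat B^3_{\hat S})^\top x_{\hat S}$, unless $\|\hat B^3_{\hat S}\|_{\rm op}>C_2$, in which case let $\hat m=0$.

\medskip\noindent\emph{Step 3: correction.}
Let $R=Z(Y-\hat m)/\hat\pi$, $D=(1-\hat\pi)x$ and $N(u)^2=P_5R_u^2+P_6R_u^2$.
If $\|P_6DR_u\|_\infty\le C_3\rho\,\hat\sigma(u)$ for all $u$, put $h_i=0$ for $i\in I_7$.
Otherwise choose $h_i\in\R^T$, $i\in I_7$, to minimise $\Delta\ge0$ subject to
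\begin{equation}\label{eq:prog}
P_7h_u^2\le C_4N(u)^2,\qquad\|P_7Dh_u-P_6DR_u\|_\infty\le\Delta N(u)\qquad\text{for all }u.
\end{equation}
This convex program uses fold $I_7$ only through its covariates.

\medskip
The estimator is
\begin{equation}\label{eq:est}
\hat\mu=P_7\{\hat m+h+Zw(Y-\hat m-h)\}.
\end{equation}
When $T>c_0n$ we skip Steps 2 and 3 and take $\hat m=h=0$.

The next lemma, proved in Appendix \ref{app:transport}, shows that Step 3 works without any condition on tails.
In particular, the sample covariance need not approximate the true one.

\begin{lemma}\label{lem:transport}
Let $(D,R)$ have any law on $[-1,1]^p\times\R^T$ with $\E\|R\|^2<\infty$, and let $I_5,I_6,I_7$ consist of independent copies.
The optimal value $\Delta$ of \eqref{eq:prog} satisfies $\E\{\Delta^2N(u)^2\}\le C\rho^2\,\E R_u^2$ for every $u$.
\end{lemma}

\section{Discussion}
The estimators of \cite{source} apply one set of outcome-free weights to the whole curve.
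Theorem \ref{thm:lin} shows that, for finely recorded curves, no other form of estimator gives a better guarantee for all features.
Theorem \ref{thm:rate} shows that for coarser curves the outcomes can still guide the adjustment, and quantifies the gain.

The lower bounds concern one reported curve, and the worst feature depends on the unknown law.
A feature chosen in advance can be analysed separately at the scalar rate.
There is also no conflict with limit theorems in a fixed norm \cite{Testa}, where features of small variance count for little.

Some questions remain open.
We have taken the covariates bounded and $s$ fixed.
Theorem \ref{thm:rate}(b) does not cover $c_0n<T\le n$.
Theorem \ref{thm:light} identifies the threshold for $\cM_T\cap\cL_T$, but not the rate beyond it.
Finally, the estimator \eqref{eq:est} is designed to attain rates, and we have not studied its limiting distribution or numerical performance.

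\newpage
\appendix
\noindent{\LARGE\textbf{Appendix}}

\section{Proofs of the lower bounds}
\subsection{Proof of Lemma \ref{lem:lin}}\label{app:lin}
Fix $\eta\in(0,1)$ and $Q\in\cQ$, and put $\theta=\E_Qy\in[-1,1]$.
Let $W=(x_i,Z_i,A_i)_{i=1}^n$, $J=\{i:Z_iA_i=1\}$ and $y'=(y_i+\eta\zeta_i)_{i\in J}$.
Let $\Xi$ have rows $\xi_i^\top$, $i\in J$.
On $\cE=\{|J|<T\}$ it has full row rank almost surely, so $\Xi\Xi^+=I$.

For the disguise with sign $\varsigma$ and vector $a$, put $b=a+\varsigma\Xi^+y'$.
On $\cE$, the last coordinates of the outcomes in $J$ form the vector $\Xi b$.
Thus $\hat\mu=(\hat\mu_1,\hat\mu_2)\in\R^{T-1}\times\R$ is a function of $(W,\Xi,b)$.
For $u=(-a,1)$, the feature $Y_u=\varsigma A(y+\eta\zeta)$ has mean $\varsigma\theta$ and second moment at most $1+\eta^2$.
On $\cE$ its estimation error is
\[
\hat\mu_u-\mu_u=(\hat\mu_2-b^\top\hat\mu_1)+\varsigma e,\qquad
e=v^\top y'-\theta,\qquad v=(\Xi^+)^\top\hat\mu_1 .
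\]

Integrate the squared error over $a$ with density $f(a)\propto\exp(-\lambda\|a\|)$, and change variables from $a$ to $b$.
We have $f(b-\varsigma\Xi^+y')\ge f(b)\exp(-\lambda\|\Xi^+y'\|)$, and the right side does not involve $\varsigma$.
Average over the two signs, using $(t+e)^2+(t-e)^2\ge2e^2$.
With $G=\{\lambda\|\Xi^+y'\|\le\eta\}$, this gives
\[
\E(\one_{\cE\cap G}\,e^2)\le r:=\exp(\eta)(1+\eta^2)\bar\kappa(Q)/n ,
\]
where now $b$ has density $f$ and is independent of everything else.
Put $v=0$ outside $\cE$.

As $\lambda\to0$, $\Pr(\cE\setminus G)\to0$ uniformly in $Q$.
Indeed, $\E\|y'\|^2\le2n$, and the law of $\|\Xi^+\|$ given $W$ depends only on $|J|$.
Given all variables except the $\zeta_i$, the error $e$ is normal with standard deviation $\eta\|v\|$, so $|e|\ge\eta\|v\|/2$ with probability at least $1/2$.
Hence for $B>0$
\[
\Pr(\|v\|>B)\le2\Pr(\cE\setminus G)+8r/(\eta B)^2 .
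\]
The truncated vector $v'=v\one\{\|v\|\le B\}$ satisfies
\[
\E(v'^\top y'-\theta)^2\le r+\Pr(\cE^c)+\Pr(\|v\|>B)+\E\{\one_{\cE\setminus G}(B\|y'\|+1)^2\}.
\]
Choose $\eta$ small, then $B$ large, then $\lambda$ small.
By uniform integrability, the right side is at most $\{\bar\kappa(Q)+\varepsilon\}/n+\Pr\{\mathrm{Bin}(n,q)\ge T\}$ for all $Q$.

Finally put $w=\E(v'\mid W)$, extended by zero outside $J$.
This function of $W$ does not depend on $Q$, and $\E(v'^\top y'\mid W,y_1,\dots,y_n)=\sum_iw_iZ_iy_i$.
Jensen's inequality completes the proof. \qed

\subsection{Both working models correct}
We use the following directional form of a constrained risk inequality; compare \cite{BL}.

\begin{lemma}\label{lem:dir}
Let $T<\infty$.
To a random index $\vartheta$ attach a vector $u_\vartheta$, a law $P_\vartheta$ with mean $\mu_\vartheta$, and a law $P^0_\vartheta$ with mean zero.
Let $L_\vartheta$ be the likelihood ratio of the data under $P_\vartheta$ with respect to $P_\vartheta^0$; the data may include additional variables.
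Let $\E_0$ average over $\vartheta$ and data from $P_\vartheta^0$, and put $V=\E_0(L_\vartheta u_\vartheta\mid\text{data})$.
If $\hat\mu$ has inflation at most $\kappa$ at all these laws, then
\[
\E\ip{\mu_\vartheta}{u_\vartheta}\le\sqrt{\kappa/n}\,
\bigl\{(\E\,\E_\vartheta Y_{u_\vartheta}^2)^{1/2}+(\E_0\|Y\|^2\,\E_0\|V\|^2)^{1/2}\bigr\}.
\]
\end{lemma}
\begin{proof}
The left side equals $\E\,\E_\vartheta\ip{\mu_\vartheta-\hat\mu}{u_\vartheta}+\E_0\ip{\hat\mu}V$.
Summing \eqref{eq:risk} over a basis gives $\E_0\|\hat\mu\|^2\le(\kappa/n)\E_0\|Y\|^2$.
Now apply the Cauchy--Schwarz inequality to both terms.
\end{proof}

Put $\alpha=\frac12\sqrt{k/n}$.
For $2\le j\le p$, \emph{design $j$} is the following law of $(x,Z)$.
We have $\Pr(Z=1)=1/2$.
Given $Z$, the covariates $x_2,\dots,x_p$ are independent signs with mean zero, except that $\E(x_j\mid Z=0)=\alpha$.
\emph{Design $0$} has no such exception.
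In design $j$, $\pi(x)=1/(2+\alpha x_j)$, whose logit $-\log(1+\alpha x_j)$ is affine in $x_j\in\{\pm1\}$.
Also $\E xx^\top\succeq(1-\alpha/2)I$.
All designs therefore satisfy (C) and the logistic model.

Let $T\le n$ and $b^2=\max(k,\sqrt{kT})/(4n)\le1/4$.
Let $\vartheta=(j,u)$ be uniform on $\{2,\dots,p\}\times\{\pm T^{-1/2}\}^T$, and let $u_\vartheta=u$.
Under $P_\vartheta$ use design $j$ and $Y=bx_ju+\epsilon$, with independent $\epsilon\sim N(0,I_T)$.
Under $P^0_\vartheta$ use design $0$ and $Y=\epsilon$.
These laws lie in $\cO_T\cap\cM_T$, with (L) following from Hoeffding's lemma.
We have $\ip{\mu_\vartheta}u=\alpha b/2$, $\E_\vartheta Y_u^2\le2$ and $\E_0\|Y\|^2=T$.

For independent indices $(j,u)$ and $(j',u')$, put $t=\ip u{u'}$.
Then $\E_0\|V\|^2=\E(tF)$, where $F$ is the null expectation of the product of the two likelihood ratios:
\[
F=\begin{cases}
\{\tfrac12\cosh(b^2t)+\tfrac12\}^n,&j\ne j',\\[2pt]
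\{\tfrac12\exp(b^2t)+\tfrac12(1+\alpha^2)\}^n\le p^{1/4}\exp(nb^2|t|),&j=j'.
\end{cases}
\]
The first case contributes zero, because $t$ is symmetric.
If $T\le k$, then $\exp(nb^2|t|)\le p^{1/4}$.
If $T>k$, then $\E\exp(nb^2|t|)\le2\exp\{n^2b^4/(2T)\}\le2p^{1/4}$.
Thus $\E_0\|V\|^2\le2p^{1/2}/(p-1)\le4/n$, and Lemma \ref{lem:dir} gives $\kappa\ge cn\alpha^2b^2$.

The same lemma with $T=1$, design $0$, and $Y\sim N(n^{-1/2},1)$ against $N(0,1)$ gives $\kappa\ge c$, since then $\E_0V^2\le\exp(1)$.
Altogether,
\begin{equation}\label{eq:LB1}
\kappa^*(\cO_T\cap\cM_T)\ge c\,\{1+k\sqrt{k(k+T)}/n\},\qquad T\le n.
\end{equation}

\subsection{The missingness model, and the case $T>n$}
If $T=n+1$, put $q=1$.
If $k\le T\le n$, put $q=T/(e^2n)$, so that $\Pr\{\mathrm{Bin}(n,q)\ge T\}\le(enq/T)^T=e^{-T}\le n^{-2}$.
Let $A\sim\mathrm{Ber}(q)$ and $\epsilon\sim N(0,1)$ be independent of each other and of $(x,Z)$.
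Let $Q_0$ have design $0$ and $y=A\epsilon/\sqrt q$.
Let $Q_j$ have design $j$ and $y=Ax_j/\sqrt q$.
All disguises of this finite family lie in $\cM_T$, and also in $\cO_T$ when $q=1$.

Suppose that weights as in Lemma \ref{lem:lin} have mean squared error at most $r^2$ on this family.
Put $\tilde w_i=w_iZ_iA_i/\sqrt q$.
The bound at $Q_0$ says that $\E_0\sum_i\tilde w_i^2\le r^2$.
The bound at $Q_j$ implies
\[
\E_0\Bigl(L_j\sum_i\tilde w_ix_{ij}\Bigr)\ge\alpha\sqrt q/2-r,\qquad L_j=\prod_{i:Z_i=0}(1+\alpha x_{ij}).
\]
Averaged over $j$, the left side becomes $\E_0\sum_i\tilde w_iv_i$, with $v_i=Z_i(p-1)^{-1}\sum_jL_jx_{ij}$.
When $Z_i=1$, no $L_j$ involves unit $i$, so the cross terms of $\E_0v_i^2$ vanish.
Since $\E_0L_j^2\le p^{1/4}$, we get $\E_0\sum_iv_i^2\le2np^{-3/4}\le1$.
The Cauchy--Schwarz inequality now gives $\alpha\sqrt q/2-r\le r$, that is, $nr^2\ge qk/64$.

By Lemma \ref{lem:lin}, every estimator has maximal inflation at least $qk/64-1/n$ over the disguises.
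Since the minimax inflation is also at least $c$, we obtain
\begin{equation}\label{eq:LB2}
\kappa^*(\cM_T)\ge ckT/n\quad(k\le T\le n),\qquad\kappa^*(\cO_{n+1}\cap\cM_{n+1})\ge ck .
\end{equation}

\subsection{Proof of the inequality in Theorem \ref{thm:light}}\label{app:light}
Let $M=\lceil\max(n,k^2,\sqrt{nkT})\rceil$, and let $g_2,\dots,g_p\in\R^M$ be unit vectors, chosen below.
Let $\vartheta=(j,B)$, where $j$ is uniform and the independent matrix $B\in\R^{M\times T}$ has independent $N(0,1/M)$ entries.
For a random vector $\xi\in\R^M$, which we include in the data, put
\[
x_l=\operatorname{sign}\ip{g_l}\xi,\qquad Y=B^\top\xi,\qquad u_\vartheta=B^\top g_j .
\]
Under $P^0_\vartheta$, let $Z\sim\mathrm{Ber}(1/2)$ and $\xi\sim N(0,I_M)$ be independent.
Under $P_\vartheta$, multiply the density of $\xi$ given $Z=0$ by $1+\alpha x_j$.
Then $\Pr(Z=1\mid\xi)=1/(2+\alpha x_j)$, and the likelihood ratio is $L_j=\prod_{i:Z_i=0}(1+\alpha x_{ij})$.

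Under $P_\vartheta$, the variable $\ip{g_j}\xi$ has second moment one and moment generating function $e^{t^2/2}[1+\alpha\{\Phi(t)-1/2\}]$.
After centring, this function is at most $e^{t^2}$.
The orthogonal components of $\xi$ are independent standard normal variables, so (L) holds for every feature.

To choose the $g_l$, draw them independently and uniformly from the sphere.
Put $t_{jl}=\ip{g_j}{g_l}$ and $\bar g=(p-1)^{-1}\sum_jL_jg_j$.
For $j\ne l$, the variable $t_{jl}$ is symmetric and sub-Gaussian with variance proxy $1/M$.
The arcsine formula for Gaussian signs gives $|\E_0x_jx_l|\le|t_{jl}|$, so
\[
|\E_0L_jL_l-1|=|(1+\alpha^2\E_0x_jx_l/2)^n-1|\le k|t_{jl}|\exp(k|t_{jl}|).
\]
Since $M\ge k^2$, the average of $\E_0\|\bar g\|^2$ over the $g_l$ is at most $2p^{-3/4}+Ck/M$.
Since $M\ge k/c_0$, a union bound gives $\max_{j\ne l}|t_{jl}|\le1/(4s)$ with probability at least $3/4$.
By Markov's inequality we can fix vectors with this property and with
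\[
\chi:=\E_0\|\bar g\|^2\le C(p^{-3/4}+k/M).
\]
The eigenvalues in (C) are then at least $1/2$ under $P^0_\vartheta$, by Gershgorin's theorem.
They are at least $3/8$ under $P_\vartheta$, where the relative density of $\xi$ is at least $3/4$.
All the laws thus lie in $\cM_T\cap\cL_T$.

Let $H$ project onto the span of $\{\xi_i:Z_i=1\}$.
The posterior mean of $B$ is $HB$, so $V=B^\top H\bar g$.
Given the $Z_i$, the projection $H$ has rank at most $n$, is rotationally invariant, and is independent of $\bar g$.
Hence $\E_0\|V\|^2\le Tn\chi/M^2$.
Moreover,
\[
\E\ip{\mu_\vartheta}{u_\vartheta}\ge c\alpha T/M,\qquad
\E\,\E_\vartheta Y_{u_\vartheta}^2=\E\|BB^\top g_j\|^2\le3T/M,\qquad\E_0\|Y\|^2=T .
\]
The choice of $M$ gives $Tn\chi/M\le C$.
Lemma \ref{lem:dir} therefore yields $\kappa\ge ckT/M$.

If $M\le2\sqrt{nkT}$, this gives $\kappa\ge c\sqrt{kT/n}$.
Otherwise \eqref{eq:LB1} gives $\kappa\ge cM/n$, and multiplying the two bounds gives $\kappa^2\ge ckT/n$.
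The terms $1+k^2/n$ come from \eqref{eq:LB1}. \qed

\section{Proofs of the upper bounds}
\subsection{Proof of Lemma \ref{lem:transport}}\label{app:transport}
We use symmetrisation, contraction and Talagrand's inequality \cite[Chapters 11--12]{BLM}.
The last states that, for a class with $|f|\le b$ and $Pf^2\le v$, the variable $X=\sup_f|(P_r-P)f|$ satisfies $X\le C(\E X+\sqrt{vt/n_0}+bt/n_0)$ with probability at least $1-e^{-t}$.
The reweighting below adapts duality and Gaussian rounding arguments from robust mean estimation \cite{DL,DKP}.

\medskip\noindent\emph{Truncated moments.}
Condition on $I_5$.
Let $U=\{u:P_5R_u^2\le1\}$ and $|z|_*=\sup_{u\in U}z_u$.
This is a Euclidean norm on the span of the $R_i$, $i\in I_5$, and is infinite elsewhere. Put
\[
\ell=P\min(|R|_*^2/n_0,1),\qquad\theta^2=\ell+k/n_0 .
\]
Let $\psi$ truncate real numbers at $\pm1/\theta$, and let $U_\Lambda=\{u\in U:P\psi(R_u)^2\le\Lambda\}$ for $\Lambda\ge1$.
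We claim that with probability at least $1-1/p$, for $r=6,7$,
\begin{equation}\label{eq:F}
\sup_{u\in U_\Lambda}|(P_r-P)\psi(R_u)^2|\le C\sqrt\Lambda,\qquad
\max_l\sup_{u\in U_\Lambda}|(P_r-P)D_l\psi(R_u)|\le C\sqrt\Lambda\,\theta,
\end{equation}
where $C$ is absolute.

The event $|R|_*^2>n_0$ has probability at most $\theta^2$.
It contributes at most $2$ to the expectation of the first supremum, and at most $2\theta$ to that of the second for each $l$.
For $R'=R\one\{|R|_*^2\le n_0\}$ and independent random signs $\varsigma_i$, we have $\E|P_r\varsigma R'|_*\le(P|R'|_*^2/n_0)^{1/2}\le\theta$.
The functions $\psi^2$ and $D_l\psi$ vanish at zero and have Lipschitz constants $2/\theta$ and $1$.
By symmetrisation and contraction, the expected suprema are at most $C$ and $C\theta$.
Talagrand's inequality with $t=3k$, and with $(b,v)=(\theta^{-2},\Lambda\theta^{-2})$ or $(\theta^{-1},\Lambda)$, proves the claim by a union bound.

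Replacing one observation changes the suprema by at most $1$ and $2\theta$.
After increasing $C$, the event $F$ in \eqref{eq:F} therefore has probability at least $1-1/p$ conditionally on $I_5$ and on any single observation of $I_6$.

Fix $\Lambda$ with $\Lambda-1>C\sqrt\Lambda$.
On $F$, every $u$ with $N(u)\le1$ lies in $U_\Lambda$.
Otherwise some multiple $u'=tu$, $0<t<1$, would have $P\psi(R_{u'})^2=\Lambda$ and $P_6\psi(R_{u'})^2\le1$, contradicting \eqref{eq:F}.
So on $F$,
\begin{equation}\label{eq:trunc}
P_7\psi(R_u)^2\le C,\qquad\|(P_7-P_6)D\psi(R_u)\|_\infty\le C\theta\qquad\text{whenever }N(u)\le1 .
\end{equation}

\medskip\noindent\emph{A feasible point.}
Work on $F$.
Let $\nu$ be a finitely supported probability measure on $\{N\le1\}$.
Let $g$ be centred Gaussian with covariance $\int uu^\top d\nu$, so that $\E_gN(g)^2\le1$.
A standard normal variable exceeds one in absolute value with probability above $1/4$.
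Applying \eqref{eq:trunc} to $g/\max\{1,N(g)\}$, we get
\[
P_7\min\Bigl(\int R_u^2\,d\nu,\ \theta^{-2}\Bigr)\le4\,\E_gP_7\psi(R_g)^2\le C\,\E_g\max\{1,N(g)^2\}\le C .
\]
The left side is the minimum over $\omega\in[0,1]^{I_7}$ of $\int\{P_7\omega R_u^2+\theta^{-2}P_7(1-\omega)\}\,d\nu$.
This expression is affine in $\omega$ and in $\nu$, and $\omega$ ranges over a compact convex set.
By the minimax theorem, a single $\omega$ satisfies
\[
P_7\omega R_u^2+\theta^{-2}P_7(1-\omega)\le C\qquad\text{whenever }N(u)\le1 .
\]

Take $h_i=\omega_iR_i$.
For all real $t$,
\[
|\omega_it-\psi(t)|\le\theta\{\omega_it^2+\theta^{-2}(1-\omega_i)\},\qquad|t-\psi(t)|\le\theta t^2 .
\]
Together with \eqref{eq:trunc}, these give $P_7h_u^2\le C$ and $\|P_7Dh_u-P_6DR_u\|_\infty\le C\theta$ whenever $N(u)\le1$.
By homogeneity, the optimal value satisfies $\Delta\le C\theta$ on $F$.
This $h$ uses the outcomes in $I_7$, but it serves only to bound the optimal value.
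The choice $h=0$ shows that $\Delta\le1$ always.

\medskip\noindent\emph{Expectations.}
The conditional probability bound for $F$ gives $\E\{\one_{F^c}N(u)^2\}\le2\E R_u^2/p$.
It remains to bound $\E\{\ell N(u)^2\}$.

For $i\in I_5$ and a new observation $R$, put $t_i=\sup\{R_v^2:\sum_{j\in I_5\setminus\{i\}}R_{j,v}^2\le1\}$ and $\ell_i=P\min(t_i,1)$.
Then $\ell\le\ell_i$, and $\ell_i$ is independent of $R_i$ and of $I_6$.
The leverage of $R$ in the sample formed by $R$ and $I_5\setminus\{i\}$ is $t_i/(1+t_i)\ge\min(t_i,1)/2$, with the ratio read as $1$ if $t_i=\infty$.
The $n_0$ leverages are exchangeable and sum to at most $T$, so $\E\ell_i\le2T/n_0$.
Hence $\E\{\ell N(u)^2\}\le4T\,\E R_u^2/n_0$, which proves the lemma. \qed

\subsection{The estimator under the missingness model}\label{app:M}
The set $\Gamma$ has an $\ell_1$-net of mesh $1/n$ and size at most $(Cpn)^s$.
Under (C), Hoeffding's inequality therefore gives, for $r=1,7$ and with probability at least $1-1/p$,
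\begin{equation}\label{eq:unif}
\sup_{\gamma'\in\Gamma}\|(P_r-P)\{Z/\tau(x^\top\gamma')-1\}x\|_\infty\le C_1\delta .
\end{equation}

Fix $u$ and put $\sigma^2=\E Y_u^2$.
We always have $|w_i|\le C$, $|\hat m_u|\le C\hat\sigma(u)$ and $P_7h_u^2\le C_4N(u)^2$.
Given $I_1$, both $\hat\sigma(u)^2$ and $N(u)^2$ have expectation at most $C\sigma^2$.
The failure of \eqref{eq:unif} for $r=1$ thus adds at most $C\sigma^2/p$ to the mean squared error.
From now on assume that it holds.

Under $\cM_T$, the true $\gamma$ passes the check in Step 1, so $w=1/\hat\pi$.
Put $d=\pi/\hat\pi-1$ and $f=x^\top(\gamma-\hat\gamma)$.
Both linear predictors lie in $[-K,K]$, so $d\,f\ge cf^2$.
By (C) and \eqref{eq:unif},
\[
c\|\gamma-\hat\gamma\|_1^2\le P(d\,f)\le2C_1\delta\|\gamma-\hat\gamma\|_1 .
\]
Hence $\|\gamma-\hat\gamma\|_1\le C\delta$ and $|d|\le C\delta$.
Taylor expansion gives $|d-D^\top(\gamma-\hat\gamma)|\le C\delta^2$.

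With $Y'=Y-\hat m$,
\[
\hat\mu_u-\mu_u=(P_7-P)(\hat m_u+R_u)-P_7\frac{Z-\pi}{\hat\pi}h_u+\bigl[P(d\,Y'_u)-P_7(d\,h_u)\bigr].
\]
The first term has second moment at most $C\sigma^2/n$.
So does the second, by conditioning on the other folds and on the covariates in $I_7$.
If $T>c_0n$, then $\hat m=h=0$ and the bracket is at most $C\delta\sigma$ in absolute value, so $\kappa\le Ck$.

Now let $T\le c_0n$, and let $J$ be the support of $\gamma-\hat\gamma$, so that $|J|\le2s$.
Since $PDR_u=PD(1+d)Y'_u$, the absolute value of the bracket is at most
\[
C\delta\Bigl\{\max_{l\in J}|(P_6-P)D_lR_u|+\|P_6DR_u-P_7Dh_u\|_\infty\Bigr\}
+C\delta^2\{\sigma+\hat\sigma(u)+N(u)\}.
\]
The maximum has second moment at most $C\sigma^2/n$.
In both branches of Step 3, the supremum norm is at most $C_3\rho\hat\sigma(u)+\Delta N(u)$.
By Lemma \ref{lem:transport}, applied conditionally on $I_1,\dots,I_4$, this has second moment at most $C\rho^2\sigma^2$.
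Therefore
\[
\kappa(\hat\mu,\cM_T)\le C(1+n\delta^2\rho^2)=C\{1+k(k+T)/n\}.
\]

\subsection{The estimator under the outcome model}\label{app:O}
Fix $u$ and $\sigma$ as before.
All probability statements below fail with probability at most $C/p\le C/n^2$.
By (L) and the deterministic bounds on $w$, $\hat m$ and $h$, we have $\E(\hat\mu_u-\mu_u)^4\le C\sigma^4$.
The exceptional events thus add at most $C\sigma^2/n$ to the mean squared error.

First, $\|P_7(Zw-1)x\|_\infty\le C\delta$.
In the first branch of Step 1 this follows from \eqref{eq:unif} for $r=1,7$.
In the second it follows from Hoeffding's inequality, because $w_i=1/\pi(x_i)$ is an admissible choice.

Write $m_u-\hat m_u=x^\top b(u)$.
When $h=0$,
\begin{equation}\label{eq:decO}
\hat\mu_u-\mu_u=(P_7-P)m_u+P_7Zw(Y_u-m_u)+P_7(Zw-1)x^\top b(u).
\end{equation}
The weights use no outcomes, so the first two terms have second moment at most $C\sigma^2/n$.
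The third is at most $C\delta\|b(u)\|_1$ in absolute value.
If $T>c_0n$, then $\hat m=0$ and (C) gives $\|b(u)\|_1\le C\sigma$, so $\kappa\le Ck$.

\medskip\noindent\emph{Least squares fits.}
Let $T\le c_0n$ and $\Sigma=\E YY^\top$, so that $\Sigma/K\preceq\E\hat\Sigma\preceq\Sigma$.
Apply Bernstein's inequality to $ZY_v^2$, with $v$ in a $1/4$-net of $\{v^\top\Sigma v=1\}$ of size at most $9^T$.
This gives $\Sigma/(2K)\preceq\hat\Sigma\preceq2\Sigma$.
Condition on such a fold $I_2$.
Then $Y=\hat\Sigma^{1/2}\tilde Y$ almost surely, and $\tilde Y_v$ has sub-Gaussian norm at most $C\|v\|$.

Let $B_S$ and $g_{Sl}$ be the population versions of $\hat B^r_S$ and $\hat g^r_{Sl}$, and put $e^r_{Sl}=\hat g^r_{Sl}-g_{Sl}$.
Fix a unit vector $v$ and $k\le t\le cn$.
By Bernstein's inequality, with probability at least $1-\exp(-t)$ all entries of $(P_r-P)Zxx^\top$ and $(P_r-P)Zx\tilde Y_v$ are at most $C\sqrt{t/n}$ in absolute value.
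Since $PZx_Sx_S^\top\succeq I/K^2$, it follows that
\begin{equation}\label{eq:fixed}
\max_{S,l}\bigl\{\|(\hat B_S^r-B_S)v\|+|\ip{e^r_{Sl}}v|\bigr\}\le C\sqrt{t/n}.
\end{equation}
Taking $t=C(k+T)$ and a net of the sphere gives $\|\hat B_S^r-B_S\|_{\rm op}+\|e^r_{Sl}\|\le C\rho$ for all $S,l$.
As $\|B_S\|_{\rm op}\le C$, the threshold $C_2$ is not exceeded.

\medskip\noindent\emph{Selection.}
Apply \eqref{eq:fixed} with $t=Ck$ in the directions of the $g_{Sl}$.
Apply it also for $r=3$, conditionally on $I_4$, in the directions of the $e^4_{Sl}$.
There are at most $2p^{s+1}$ directions, so for all $S,l$,
\[
\bigl|\ip{\hat g^3_{Sl}}{\hat g^4_{Sl}}-\|g_{Sl}\|^2\bigr|\le C\delta(\|g_{Sl}\|+\rho).
\]
For a set $S$ containing the true support, all $g_{Sl}$ vanish.
The definition of $\hat S$, together with $\delta\le\rho$, therefore gives $\max_l\|g_{\hat Sl}\|^2\le C\delta\rho$.

For a unit vector $v$, write $\E(\tilde Y_v\mid x)-x_{\hat S}^\top B_{\hat S}v=x^\top z$, where $\|z\|_0\le2s$.
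The coordinates of $PZxx^\top z$ are the numbers $\ip{g_{\hat Sl}}v$.
By (C),
\[
c\|z\|_1^2\le z^\top PZxx^\top z\le C\sqrt{\delta\rho}\,\|z\|_1 .
\]
Now add the error of $\hat B^3_{\hat S}$.
For arbitrary directions use its operator norm bound.
For the fixed $u$ use \eqref{eq:fixed} with $t=k$, in the direction of $\hat\Sigma^{1/2}u$.
This yields
\begin{equation}\label{eq:b}
\|b(u')\|_1\le C\rho\,\hat\sigma(u')\quad\text{for all }u',\qquad\|b(u)\|_1\le C\sqrt{\delta\rho}\,\sigma .
\end{equation}

\medskip\noindent\emph{The correction vanishes.}
The first bound in \eqref{eq:b} gives $\|PDR_{u'}\|_\infty\le C\rho\hat\sigma(u')$ for all $u'$.
Given $I_1,\dots,I_4$, the variable $R_{u'}$ has sub-Gaussian norm at most $C\hat\sigma(u')$.
A union bound over the $p$ coordinates and a net then gives $\|(P_6-P)DR_{u'}\|_\infty\le C\rho\hat\sigma(u')$ for all $u'$.
For large $C_3$, Step 3 therefore returns $h=0$.
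By \eqref{eq:decO} and the second bound in \eqref{eq:b},
\[
\kappa(\hat\mu,\cO_T)\le C(1+n\delta^3\rho)=C\{1+k\sqrt{k(k+T)}/n\}.
\]
This is at most a constant times the bound of Appendix \ref{app:M}, so that bound holds on $\cM_T\cup\cO_T$.
The proof of Theorem \ref{thm:rate} is complete. \qed

\end{document}
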